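# Turning Down the Noise with an Unbounded Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Arini, Veda, Shahaf and Guestrin learn a reader's personalized coverage function with regret logarithmic in the number of features, but they measure regret only on the posts that were shown. They ask for a guarantee against the posts that the reader's true preferences would have selected. Existing guarantees of that kind are, in the worst case, polynomial in the number of features or in the number of posts. We give one that depends on neither. Suppose that each day's feature weights lie in $[0,1]$ and sum to at most $W$, and that ratings are unbiased for incremental coverage. When $k$ posts are shown on each of $T$ days, we obtain regret $\tilde O(k^{1/4}W^{1/2}T^{3/4})$ against the best set of each day. A polynomial-time version obtains $(1-1/e)$-regret $\tilde O(k^{1/2}W^{1/2}T^{3/4})$. The posts and weights may be chosen adversarially, and the preferences may drift. A lower bound shows that, for large vocabularies, the first rate is optimal in $k$, $W$, $T$ and the amount of drift, up to the fourth root of a logarithm.

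**Keywords:** Coverage, Personalization, Bandits

## 1 Introduction

Can a recommender discover an interest that it has never catered to? El-Arini et al. (2009) illustrate the question with a reader who loves bagpiping. If no bagpiping post is ever shown, the reader never rates one, and the system may score well on all of its feedback while missing what she most wants.

Their main learning result (Claim 3.2 of their paper) does not exclude this outcome. It states that, with $d$ features, multiplicative updates have average regret $O(\sqrt{\ln d/T})$ *on the sets that were presented*. They leave open the stronger comparison with the sets that the true preferences would have chosen. We call this comparison *counterfactual regret*.

Yue and Guestrin (2011) obtained such a guarantee under a stochastic model of ratings, with total $(1-1/e)$-regret $\tilde O(d\sqrt{kT})$. The logarithmic dependence on $d$ is lost, and the bound is vacuous until about $kd^2$ days have passed. Methods based on online regression can avoid $d$, but they pay a power of the number of posts (Foster & Rakhlin, 2020; 2021). Both quantities are large for blogs, where every new name is a feature and posts arrive by the tens of thousands.

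We show that neither cost is necessary. The coverage objective weights each feature by its prevalence on the current day, and it suffices that these weights have a bounded sum $W$. For example, if the $i$th most prevalent feature has weight $1/i$, then $W\le 1+\ln d$. The prevalent features may be entirely different from one day to the next.

Our algorithm has two parts. It randomizes each greedy choice so as to make the trace of the square root of a second-moment matrix large. It then multiplies the observed errors by the inverse of that square root before applying a multiplicative update. The first part makes the cost of exploration proportional to $W$. The second makes the noise of the update bounded in every coordinate.

This paper contributes the following:

- A counterfactual regret bound that is independent of the number of features and of the number of posts (Theorem 3.2).
- A nearly matching lower bound (Theorem 4.1). For a reader with fixed preferences, it determines the minimax regret, up to logarithms, as
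$$\min\{T,\ d\sqrt{kT},\ k^{1/4}W^{1/2}T^{3/4}\}.$$
- A version of the original guarantee, for arbitrary ratings, with $W$ in place of $d$ (Claim 3.3). This is a by-product of our update rule.

## 2 Coverage

### 2.1 Posts, Features and Weights

We use the probabilistic coverage model of El-Arini et al. Let $\mathcal U$ be a set of $d$ features. A *preference vector* is a probability vector on $\mathcal U$.

**Definition 2.1** (Day). *A day consists of a finite set of $n\ge k$ posts, values $cover_a(i)\in[0,\kappa]$ for each post $a$ and feature $i$, and weights $w_i\in[0,1]$ with $\sum_i w_i\le W$.*

Here $W\ge1$ and $\kappa\in[1/k,1]$ are known. Taking $\kappa=1$ places no restriction on the posts. Dividing by the largest weight, as the update rule of El-Arini et al. does, brings any weights into $[0,1]$. One may always take $W\le d$.

For a set of posts $\mathcal A$ and preferences $\pi$, let
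$$cover_{\mathcal A}(i)=1-\prod_{a\in\mathcal A}(1-cover_a(i)),\qquad F_\pi(\mathcal A)=\sum_i\pi_i\,w_i\,cover_{\mathcal A}(i).$$
The function $F_\pi$ is monotone and submodular (El-Arini et al., 2009, Claim 2.4), and takes values in $[0,1]$.

For a set $S$ disjoint from $\mathcal A$, define the *increment* $x(S\mid\mathcal A)\in\mathbb R^d$ by
$$x(S\mid\mathcal A)_i=w_i\big(cover_{\mathcal A\cup S}(i)-cover_{\mathcal A}(i)\big).$$
Then $F_\pi(\mathcal A\cup S)-F_\pi(\mathcal A)=\langle\pi,x(S\mid\mathcal A)\rangle$.

### 2.2 Optimizing Coverage in Blocks

Write $k=br$ with integers $b$ and $r$. We build each day's set from $b$ blocks of $r$ posts. Starting from $\mathcal A_0=\emptyset$, step $j$ adds a block $S_j$ to form $\mathcal A_j$. The *candidates* at a step are all $r$-subsets of the unused posts. The case $b=k$ picks one post at a time, and the case $b=1$ picks the whole set at once.

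Let $x_j=x(S_j\mid\mathcal A_{j-1})$. Increments are nonnegative and telescope, so
$$\sum_{j=1}^b x_{j,i}\le w_i,\qquad x_{j,i}\le\min\{1,r\kappa\}\,w_i. \tag{1}$$

Let $\alpha_b=1-(1-1/b)^b$, so that $\alpha_1=1$ and $\alpha_b\ge1-1/e$. We need the usual analysis of the greedy algorithm with errors (Nemhauser et al., 1978; Streeter & Golovin, 2008).

**Claim 2.2.** *Fix $\pi$, and let $\rho_j=\max_S\langle\pi,x(S\mid\mathcal A_{j-1})\rangle-\langle\pi,x_j\rangle$, where $S$ ranges over the candidates at step $j$. Then*
$$\alpha_b\max_{|\mathcal B|\le k}F_\pi(\mathcal B)-F_\pi(\mathcal A_b)\le\sum_{j=1}^b\rho_j .$$

*Proof.* Let $\mathcal B$ be optimal and let $D_j=F_\pi(\mathcal B)-F_\pi(\mathcal A_j)$. Split $\mathcal B\setminus\mathcal A_{j-1}$ into $b$ parts of size at most $r$. By monotonicity and submodularity, some part has marginal gain at least $D_{j-1}/b$, and so does any candidate containing that part. Hence $D_j\le(1-1/b)D_{j-1}+\rho_j$. Since every $\rho_j\ge0$, iterating gives $D_b\le(1-1/b)^bD_0+\sum_j\rho_j$. $\square$

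## 3 Personalization

### 3.1 Interaction Model

At the start of day $t$, an adversary who knows the past chooses the posts, cover values and weights, and reveals them. It also chooses hidden preferences $\pi^*_t$, subject to a known bound on their drift:
$$\sum_{t=1}^{T-1}\|\pi^*_{t+1}-\pi^*_t\|_1\le P .$$
A reader with fixed preferences has $P=0$. We may assume $P\le 2T$.

The learner then shows an ordered list $a_1,\dots,a_k$, and the reader returns ratings $f_1,\dots,f_k\in[-1,1]$. This range includes the like, indifferent and dislike ratings of the original model.

Counterfactual guarantees require the ratings to carry information about $\pi^*_t$. Following Yue and Guestrin (2011), we assume that
$$\mathbb E[f_l\mid\text{the past, the day's list},\ f_1,\dots,f_{l-1}]=\big\langle\pi^*_t,\ x(\{a_l\}\mid\{a_1,\dots,a_{l-1}\})\big\rangle. \tag{2}$$

### 3.2 Personalization by Minimizing Counterfactual Regret

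Let $F_t$ be the coverage function of day $t$ under $\pi^*_t$, and let $\mathcal A^{(t)}$ be the set shown.

**Definition 3.1** (Counterfactual regret). *For $\alpha\in(0,1]$,*
$$Reg_\alpha(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{|\mathcal B|\le k}F_t(\mathcal B)-F_t(\mathcal A^{(t)})\Big).$$

The maximum is taken separately on each day, so it dominates whatever set would have been selected with the true preferences.

### 3.3 Learning Preferences over Many Features

The algorithm keeps a preference vector $\pi_t$, starting from the uniform one. It has positive parameters $\gamma,\lambda,\zeta,\eta,\epsilon$, which we set below. Each day has three stages.

**Selecting posts.** At step $j$, identify each candidate with its increment $x$. For a distribution $p$ on the candidates, let
$$\Sigma_p=\mathbb E_{x\sim p}[xx^\top],\qquad M_p=(\Sigma_p+\lambda I)^{1/2}.$$
Find $p$ such that every candidate $x'$ satisfies
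$$\langle\pi_t,x'\rangle+\frac1\gamma x'^\top M_p^{-1}x'\ \le\ \mathbb E_{x\sim p}\Big[\langle\pi_t,x\rangle+\frac1\gamma x^\top M_p^{-1}x\Big]+\zeta. \tag{3}$$
This is the approximate first-order condition for maximizing
$$J(p)=\mathbb E_{x\sim p}\langle\pi_t,x\rangle+\frac2\gamma\operatorname{tr}M_p ,$$
and Appendix A.4 shows how to achieve it. Draw the block $S_j$ from $p$, and write $\Sigma_j$ and $M_j$ for the two matrices.

**Assigning credit.** Show the blocks in order. Let $y_j$ be the sum of the ratings in block $j$, and form
$$g_t=\sum_{j=1}^b M_j^{-1}x_j\,\big(y_j-\langle\pi_t,x_j\rangle\big). \tag{4}$$

**Updating preferences.** Set
$$\pi_{t+1,i}=\max\Big\{0,\ \frac{(\pi_{t,i}+\epsilon)\big(1+\eta g_{t,i}+\tfrac12\eta^2g_{t,i}^2\big)}{Z}-\epsilon\Big\}, \tag{5}$$
where $Z>0$ makes the entries sum to one. Such a $Z$ exists by continuity, because the numerators are positive. The shift $\epsilon$ lets a neglected feature gain weight quickly, however large $d$ is.

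Define
$$s=\min\{b,k\kappa\},\qquad V=\sqrt s\,W,\qquad K=(1+P)\big(1+\ln(1+V\sqrt T)\big),$$
and set
$$\gamma=\Big(\frac{V^2T}{kK}\Big)^{1/4},\quad \lambda=\frac1{b^2T},\quad \zeta=\frac{V}{\gamma b},\quad \eta=\sqrt{\frac{K}{10kT}},\quad \epsilon=\frac1{V\sqrt T}. \tag{6}$$

**Theorem 3.2.** *For every divisor $b$ of $k$, the algorithm satisfies*
$$Reg_{\alpha_b}(T)\le 8\,(s\,k\,K)^{1/4}\,W^{1/2}\,T^{3/4}.$$
*A day with $n$ posts takes $n^{k/b}\operatorname{poly}(d,k,W,T)$ arithmetic operations and symmetric eigendecompositions.*

The proof is in Appendix A. Neither $d$ nor $n$ appears in the regret bound. The two extreme choices of $b$ give the following.

- With $b=1$, the exact regret is $\tilde O\big((k(1+P))^{1/4}W^{1/2}T^{3/4}\big)$.
- With $b=k$, the algorithm runs in polynomial time and has $(1-1/e)$-regret $\tilde O\big((\kappa k^2(1+P))^{1/4}W^{1/2}T^{3/4}\big)$.

For fixed preferences, the polynomial-time bound is sublinear once $T\gg k^2W^2$. It improves on $d\sqrt{kT}$ whenever $d\gg W^{1/2}T^{1/4}$, ignoring logarithms.

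The update (5) also recovers the original theorem, with no assumption on the ratings. The reward used by El-Arini et al. is $\langle\pi,m_t\rangle$, where
$$m_t=\sum_{l=1}^k f_l\,x(\{a_l\}\mid\{a_1,\dots,a_{l-1}\}).$$

**Claim 3.3.** *Run (5) with $g_t=m_t$, $\epsilon=1/W$ and $\eta=\sqrt{(1+\ln(1+W))/(2T)}$. For arbitrary lists and ratings,*
$$\max_\pi\frac1T\sum_{t=1}^T\langle\pi-\pi_t,m_t\rangle\le\sqrt{\frac{8(1+\ln(1+W))}{T}}.$$

Since this holds for any lists, a second preference vector can be maintained alongside the algorithm above. Taking $W=d$ gives the rate of El-Arini et al.

## 4 Evaluating the Guarantee

The rate $T^{3/4}$ is slower than $\sqrt T$. We now show that it cannot be improved without paying for the vocabulary.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $d\ge8$, $k,T,W\ge1$ and $P\ge0$, every learner has an instance with $\kappa=1/k$ on which*
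$$Reg_{1-1/e}(T)\ge c\min\Big\{T,\ \ d\sqrt{k(1+P)T},\ \ (k(1+P))^{1/4}W^{1/2}T^{3/4}\Big\}.$$
*The instance is fixed in advance, and its ratings are conditionally independent and lie in $\{-1,+1\}$.*

The proof is in Appendix B. The bound also applies to $Reg_\alpha$ for every $\alpha\ge1-1/e$.

When $d\ge(W^2T/k)^{1/4}$, the middle term can be dropped. In that range, Theorem 3.2 with $b=1$ is optimal up to a factor $O(\ln^{1/4}(1+WT))$ whenever its bound is below the trivial bound $T$. The polynomial-time version is optimal to the same extent when $\kappa=1/k$. In general it loses a further factor of at most $k^{1/4}$.

**Corollary 4.2.** *Let $P=0$, $d\ge8$, $1\le W\le d$ and $\alpha\in[1-1/e,1]$. Up to logarithmic factors, the minimax value of $Reg_\alpha(T)$ is*
$$\min\{T,\ d\sqrt{kT},\ k^{1/4}W^{1/2}T^{3/4}\}.$$

*Proof.* Given Theorems 3.2 and 4.1, only the upper bound $\tilde O(d\sqrt{kT})$ remains, and it is known. Consider a linear bandit in $\mathbb R^d$ with arbitrary action sets, parameter norm at most $1$, action norms at most $L$ with $L\geq 1$, mean rewards in $[-1,1]$, and conditionally $R$-sub-Gaussian noise. The algorithm of Abbasi-Yadkori et al. (2011, Theorem 3), with regularizer $L^2$, has expected regret $\tilde O\big((L+R\sqrt d)\sqrt{dT}\big)$. Apply it with whole sets as actions and the sum of the ratings as the reward. Then $L=\sqrt W\le\sqrt d$ and $R=\sqrt k$. $\square$

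The instances in Theorem 4.1 have very many posts, each touching many features. Even the simplest posts rule out a vocabulary-free $\sqrt T$ rate.

**Claim 4.3.** *Let $P=0$ and $d\ge8\max\{W,(W^2T/k)^{1/3}\}$. Every learner has an instance with at most $kd$ posts, each covering a single feature, on which*
$$Reg_{1-1/e}(T)\ge\tfrac1{128}\min\{T,\ (kW)^{1/3}T^{2/3}\}.$$

## 5 Related Work

The closest work is that of Yue and Guestrin (2011). We use their feedback model and their benchmark. Chen et al. (2017) extend the model to kernels, with bounds in terms of information gain. Foster and Rakhlin (2021) treat submodular contextual bandits through online regression, using only one reward per set, with bounds polynomial in the number of items. Recent work on contextual semi-bandits (Yin et al., 2026) likewise scales with the number of base arms.

For $k=1$, our problem is a linear contextual bandit. Dimension-free bounds of order $n^{1/2}T^{3/4}$ are known there (Abe et al., 2003; Foster & Rakhlin, 2020). Log-determinant designs replace $n$ by the dimension (Foster et al., 2020). Recent results on adaptive action sets (Jin, 2026) and drifting parameters (Hu et al., 2026) concern the finite-dimensional problem.

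One special case of our rate follows from earlier work. If $k=1$, the weights and preferences never change, and the posts are fixed in advance, then the information gain is at most $\sum_i\ln(1+Tw_i^2)\le W\sqrt T$. The kernel method of Valko et al. (2013) then gives $W^{1/2}T^{3/4}$ up to logarithms of $n$ and $T$. This argument fails when the weights change, since one new feature per day already makes the information gain linear in $T$.

Several of our tools are borrowed:

- Balancing predicted reward against a design criterion follows Foster et al. (2020).
- The trace of a matrix square root is one of the design criteria of Kiefer (1974), and inverse square-root preconditioning appears in AdaGrad (Duchi et al., 2011).
- The shifted update is related to the projections of Herbster and Warmuth (2001) and to the hypentropy of Ghai et al. (2020). Its quadratic multiplier is due to Catoni (2012).
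- Claim 3.3 is close to the bounds for sparse gains of Kwon and Perchet (2016).
- The lower bound uses the change of measure of Auer et al. (2002), a product construction in the style of Dani et al. (2008), and independent phases as in Besbes et al. (2014).

What is new, to our knowledge, is the pairing of the design (3) with the estimate (4), and the vocabulary-free minimax rate that results.

## 6 Conclusions

A recommender can compete with the posts that a reader's true preferences would have selected, at a cost that does not grow with the vocabulary or with the number of posts. The cost is governed by the total feature weight of a single day. For large vocabularies, the optimal exponent of the horizon is $3/4$.

Our counterfactual guarantee uses assumption (2), which the original guarantee did not need, and its tuning uses $W$, $P$ and $T$. Two gaps remain. We do not know whether the extra factor $k^{1/4}$ is necessary in polynomial time when $\kappa=1$. For posts that cover only a few features each, our results place the optimal exponent between $2/3$ and $3/4$.

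## A No-Regret Learning

We analyze the update first, then a single block, and then combine the two.

### A.1 The Update

**Lemma A.1.** *Let $\Lambda=\ln(1+1/\epsilon)$. For any vectors $g_t\in\mathbb R^d$ and any preference vectors $u_t$ with $\sum_{t<T}\|u_{t+1}-u_t\|_1\le P$, the update (5) satisfies*
$$\sum_{t=1}^T\langle g_t,u_t-\pi_t\rangle\le\frac{(1+P)(1+\Lambda)}\eta+\frac\eta2\sum_{t=1}^T\sum_i(u_{t,i}+\pi_{t,i}+2\epsilon)\,g_{t,i}^2 .$$

*Proof.* For preference vectors $u$ and $\pi$, let
$$G(u,\pi)=\sum_i(u_i+\epsilon)\ln(1+\pi_i/\epsilon).$$
Each logarithm lies in $[0,\Lambda]$, and $\epsilon\ln(1+\pi_i/\epsilon)\le\pi_i$. Therefore
$$0\le G(u,\pi)\le1+\Lambda,\qquad |G(u,\pi)-G(u',\pi)|\le\Lambda\|u-u'\|_1. \tag{7}$$

Consider one update, from $\pi$ to $\pi'$, with comparator $u$. A tilde denotes the addition of $\epsilon$ to every coordinate. Put $v_i=\eta g_i$, $\phi_i=1+v_i+v_i^2/2$ and $z_i=\tilde\pi_i\phi_i$. Then $\tilde\pi'_i=\max\{z_i/Z,\epsilon\}$.

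Let $\nu_i=\ln(Z\tilde\pi'_i/z_i)\ge0$. If $\nu_i>0$, then $\tilde\pi'_i=\epsilon\le\tilde u_i$. The vectors $\tilde u$, $\tilde\pi$ and $\tilde\pi'$ have the same sum. Hence
$$\begin{aligned}
\sum_i\tilde u_i\ln\frac{\tilde\pi'_i}{z_i}&=\sum_i\tilde u_i(\nu_i-\ln Z)\ \ge\ \sum_i\tilde\pi'_i(\nu_i-\ln Z)\\
&=\sum_i\tilde\pi'_i\ln\frac{\tilde\pi'_i}{z_i}\ \ge\ \sum_i(\tilde\pi'_i-z_i)\ =\ -\sum_i\tilde\pi_i\Big(v_i+\frac{v_i^2}2\Big).
\end{aligned}$$
For every real $v$, we have $(1+v+v^2/2)(1-v+v^2/2)=1+v^4/4\ge1$. Thus
$$\ln\phi_i\ge-\ln(1-v_i+v_i^2/2)\ge v_i-v_i^2/2.$$
Combining the two estimates,
$$G(u,\pi')-G(u,\pi)=\sum_i\tilde u_i\ln\phi_i+\sum_i\tilde u_i\ln\frac{\tilde\pi'_i}{z_i}\ \ge\ \eta\langle g,u-\pi\rangle-\frac{\eta^2}2\sum_i(\tilde u_i+\tilde\pi_i)g_i^2.$$
By (7), the sum over $t$ of $G(u_t,\pi_{t+1})-G(u_t,\pi_t)$ is at most $1+\Lambda+\Lambda P$. Dividing by $\eta$ proves the lemma. $\square$

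*Proof of Claim 3.3.* Telescoping gives $|m_{t,i}|\le w_i\le1$, so $\sum_i m_{t,i}^2\le W$. With $\epsilon=1/W$, each inner sum in Lemma A.1 is at most $4$. For a constant comparator, the total regret is therefore at most $(1+\Lambda)/\eta+2\eta T=\sqrt{8T(1+\Lambda)}$. $\square$

### A.2 A Single Block

**Lemma A.2.** *Let $p$ satisfy (3) with estimate $\pi$. Write $\Sigma=\Sigma_p$, $M=M_p$, $\tau=\operatorname{tr}(M^{-1}\Sigma)$ and $h=M^{-1}x$, where $x\sim p$. Then:*

*(a) $\tau\le\sum_i\sqrt{\mathbb E\,x_i^2}$.*

*(b) $\mathbb E\,h_i^2\le1$ for every $i$, and $\mathbb E\|h\|_2^2\le\tau/\sqrt\lambda$.*

*(c) For every preference vector $u$ and every candidate $x'$, with $\delta=u-\pi$,*
$$\langle u,x'\rangle-\mathbb E\langle u,x\rangle\le\frac{2\tau}\gamma+\zeta+\gamma\sqrt\lambda+\frac\gamma2\,\mathbb E\big[\langle\delta,h\rangle\langle\delta,x\rangle\big].$$

*Proof.* The matrices $M$ and $\Sigma$ commute. We also have $M\succeq\Sigma^{1/2}$ and $M\succeq\sqrt\lambda I$.

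(a) We have $\tau\le\operatorname{tr}\Sigma^{1/2}$, and
$$\big((\Sigma^{1/2})_{ii}\big)^2\le\sum_l\big((\Sigma^{1/2})_{il}\big)^2=\Sigma_{ii}=\mathbb E\,x_i^2.$$

(b) We have $\mathbb E[hh^\top]=\Sigma(\Sigma+\lambda I)^{-1}\preceq I$. Its trace is $\operatorname{tr}(M^{-2}\Sigma)\le\tau/\sqrt\lambda$.

(c) Since $\mathbb E[x^\top M^{-1}x]=\tau$, condition (3) gives
$$\langle\pi,x'\rangle-\mathbb E\langle\pi,x\rangle\le\frac{\tau-x'^\top M^{-1}x'}\gamma+\zeta.$$
Every vector $v$ satisfies $|\langle\delta,v\rangle|\le\frac1\gamma v^\top M^{-1}v+\frac\gamma4\delta^\top M\delta$. Applying this to $x'$ and to $x$ gives
$$\langle\delta,x'\rangle-\mathbb E\langle\delta,x\rangle\le\frac{x'^\top M^{-1}x'+\tau}\gamma+\frac\gamma2\delta^\top M\delta.$$
Add the two displays. It remains to bound $\delta^\top M\delta$. Since $M=M^{-1}\Sigma+\lambda M^{-1}$ and $\|\delta\|_2^2\le2$,
$$\delta^\top M\delta\le\delta^\top M^{-1}\Sigma\,\delta+2\sqrt\lambda=\mathbb E\big[\langle\delta,h\rangle\langle\delta,x\rangle\big]+2\sqrt\lambda.\qquad\square$$

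### A.3 The Regret Bound in Theorem 3.2

Fix a day $t$, and let $\mathbb E_t$ denote expectation given the past and the adversary's choices for that day. Write $\delta=\pi^*_t-\pi_t$, $h_j=M_j^{-1}x_j$ and $\tau_j=\operatorname{tr}(M_j^{-1}\Sigma_j)$. We apply Lemma A.2 to block $j$ conditionally on the earlier blocks.

**The cost of exploration.** By (1), $\sum_jx_{j,i}^2\le\min\{1,r\kappa\}\,w_i^2$, and $b\min\{1,r\kappa\}=s$. Part (a), Jensen's inequality and Cauchy–Schwarz give
$$\sum_j\mathbb E_t\tau_j\le\sum_i\sum_j\sqrt{\mathbb E_tx_{j,i}^2}\le\sum_i\sqrt{b\sum_j\mathbb E_tx_{j,i}^2}\le\sqrt s\,W=V. \tag{8}$$

**The mean of the update.** Let $\xi_j=y_j-\langle\pi^*_t,x_j\rangle$. The increments of the posts in a block sum to $x_j$. So, by (2), given the whole list, the $\xi_j$ are martingale differences with conditional variance at most $r$. Since
$$g_t=\sum_jh_j\big(\langle\delta,x_j\rangle+\xi_j\big),$$
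we obtain $\mathbb E_t\langle g_t,\delta\rangle=\sum_j\mathbb E_t[\langle\delta,h_j\rangle\langle\delta,x_j\rangle]$.

Now apply Claim 2.2 with $\pi^*_t$, and bound each $\rho_j$ in expectation by part (c). Using (8) and then (6),
$$\begin{aligned}
\mathbb E_t\Big[\alpha_b\max_{|\mathcal B|\le k}F_t(\mathcal B)-F_t(\mathcal A^{(t)})\Big]&\le\frac{2V}\gamma+b\zeta+b\gamma\sqrt\lambda+\frac\gamma2\mathbb E_t\langle g_t,\delta\rangle\\
&=\frac{3V}\gamma+\frac\gamma{\sqrt T}+\frac\gamma2\mathbb E_t\langle g_t,\delta\rangle.
\end{aligned} \tag{9}$$

**The second moment of the update.** By (1), $\sum_j|\langle\delta,x_j\rangle|\le\|\delta\|_1\le2$. Cauchy–Schwarz then gives
$$\Big(\sum_jh_{j,i}\langle\delta,x_j\rangle\Big)^2\le4\sum_jh_{j,i}^2.$$
Given the list, the term $\sum_jh_{j,i}\xi_j$ has mean zero and variance at most $r\sum_jh_{j,i}^2$. Hence
$$\mathbb E_tg_{t,i}^2\le(r+4)\sum_j\mathbb E_th_{j,i}^2\le5r\sum_j\mathbb E_th_{j,i}^2.$$
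Part (b), together with (8) and (6), now yields
$$\mathbb E_tg_{t,i}^2\le5rb=5k,\qquad\sum_i\mathbb E_tg_{t,i}^2\le\frac{5rV}{\sqrt\lambda}=\frac{5k}\epsilon.$$
Both $\pi^*_t$ and $\pi_t$ are fixed under $\mathbb E_t$, so
$$\mathbb E_t\sum_i(\pi^*_{t,i}+\pi_{t,i}+2\epsilon)\,g_{t,i}^2\le20k.$$

**Summing over days.** Our choice of $\epsilon$ gives $(1+P)(1+\Lambda)=K$. Lemma A.1 with $u_t=\pi^*_t$ therefore implies
$$\mathbb E\sum_t\langle g_t,\pi^*_t-\pi_t\rangle\le\frac K\eta+10\eta kT=2\sqrt{10kTK}.$$
Summing (9) and using $kK\ge1$,
$$Reg_{\alpha_b}(T)\le\frac{3VT}\gamma+(1+\sqrt{10})\,\gamma\sqrt{kTK}=(4+\sqrt{10})\,V^{1/2}(kK)^{1/4}T^{3/4}.$$
Since $V^{1/2}=s^{1/4}W^{1/2}$ and $4+\sqrt{10}<8$, this is the stated bound. $\square$

### A.4 The Running Time in Theorem 3.2

We find $p$ by Frank–Wolfe steps, starting from any point mass. While some candidate $x'$ violates (3), move $p$ toward the point mass at $x'$.

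The derivative of $J$ in this direction is the left side of (3) minus the expectation on its right side. It therefore exceeds $\zeta$.

Along the segment, $\Sigma_p$ moves in the direction $E=x'x'^\top-\Sigma_p$. Every increment has squared norm at most $W$, so $\|E\|_F\le2W$. At any point of the segment, let $\mu_i\ge\lambda$ be the eigenvalues of $\Sigma_p+\lambda I$. In the corresponding eigenbasis, the second derivative of $\operatorname{tr}M_p$ is $\sum_{i,l}D_{il}E_{il}^2$. Here $D_{il}$ is the divided difference of $\mu\mapsto1/(2\sqrt\mu)$ at $\mu_i$ and $\mu_l$, so $|D_{il}|\le\lambda^{-3/2}/4$.

The second derivative of $J$ is thus at least $-C$, where $C=2W^2/(\gamma\lambda^{3/2})$. A step of length $a=\min\{1,\zeta/C\}$ increases $J$ by at least $a\zeta/2$.

Finally,
$$0\le\operatorname{tr}M_p-d\sqrt\lambda\le\operatorname{tr}\Sigma_p^{1/2}\le W,$$
so $J$ varies by at most $1+2W/\gamma$. The procedure stops within $2(1+2W/\gamma)/(a\zeta)$ steps, which is polynomial in $k$, $W$ and $T$ by (6). Each step uses one eigendecomposition and examines at most $n^r$ candidates. The normalizer in (5) is found by sorting. $\square$

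## B Lower Bounds

Both lower bounds come from one construction.

**Lemma B.1.** *Let $m\ge1$, $q\ge8$ and $1\le N\le\min\{T,1+P/2\}$ be integers with $mq\le d$. Let $T'=\lfloor T/N\rfloor$, and suppose that*
$$0<\Delta\le\min\Big\{\frac12,\ \frac W{mq},\ m\sqrt{\frac{kq}{32T'}}\Big\}.$$
*Every learner has an instance with $kq^m$ posts, each covering $m$ features with value $1/k$, on which $Reg_{1-1/e}(T)\ge\Delta T/16$.*

*Proof.* **The instance.** Use the features $(a,v)\in[m]\times[q]$, each with weight $\Delta$, and give all other features weight zero. For each $\sigma\in[q]^m$, create $k$ identical posts that cover the features $(a,\sigma_a)$, $a\in[m]$, with value $1/k$.

Divide the first $NT'$ days into $N$ phases of length $T'$. On any remaining days, set all weights to zero and keep the preferences unchanged. In each phase, draw $v^*\in[q]^m$ uniformly and independently, and let $\pi^*$ be uniform on the features $(a,v^*_a)$. The total drift is at most $2(N-1)\le P$.

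Given the list, ratings are independent signs with the means prescribed by (2). These means lie in $[0,1/2]$.

**Coverage within a phase.** Fix a phase. Showing the $k$ posts with $\sigma=v^*$ gives coverage
$$\Delta\big(1-(1-1/k)^k\big)\ge(1-1/e)\Delta.$$
Let $Q_{a,v}$ be the number of posts shown during the phase that cover $(a,v)$, divided by $kT'$. Then $Q_{a,v}\in[0,1]$ and $\sum_vQ_{a,v}\le1$. By the union bound, the learner's total coverage in the phase is at most
$$\frac{\Delta T'}m\sum_aQ_{a,v^*_a}. \tag{10}$$

**A change of measure.** Fix $a$, and condition on all hidden choices other than this phase's $v^*_a$. Let $\mathbb P_v$ be the law of the interaction, up to the end of the phase, when $v^*_a=v$. Let $\mathbb P_0$ be the law obtained by deleting the contribution of the features $(a,\cdot)$ from the mean of every rating in this phase. This law does not depend on $v$.

Given the same history and list, the means of a rating under $\mathbb P_0$ and $\mathbb P_v$ differ only if the post is shown in this phase and covers $(a,v)$. In that case they differ by at most $\Delta/(mk)$.

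For signs with means $\mu,\mu'\in[0,1/2]$, the KL divergence is at most the $\chi^2$ divergence, which is
$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.$$
By the chain rule,
$$\frac1q\sum_v KL(\mathbb P_0\|\mathbb P_v)\le\frac43\Big(\frac\Delta{mk}\Big)^2\,\frac{kT'}q\sum_v\mathbb E_0Q_{a,v}\le\frac{4\Delta^2T'}{3m^2kq}\le\frac1{24}.$$
Pinsker's and Jensen's inequalities then give
$$\frac1q\sum_v\mathbb E_vQ_{a,v}\le\frac1q+\sqrt{\frac1{48}}<0.27.$$

**The regret.** By (10), the expected $(1-1/e)$-regret in each phase is at least
$$\big((1-1/e)^2-0.27\big)\Delta T'\ge\Delta T'/8.$$
Summing over phases and using $NT'\ge T/2$ gives $\Delta T/16$. This is an average over the hidden choices, so some fixed choice attains it. $\square$

*Proof of Theorem 4.1.* Take $q=8$ and $N=\min\{T,1+\lfloor P/2\rfloor\}$. Define
$$m_*=\Big(\frac{W^2T'}k\Big)^{1/4},\qquad\Delta_*=\frac W{m_*}=m_*\sqrt{\frac k{T'}}=\Big(\frac{W^2k}{T'}\Big)^{1/4},$$
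and choose
$$m=\max\big\{1,\lfloor\min\{m_*,d/8\}\rfloor\big\},\qquad\Delta=\frac1{32}\min\Big\{1,\ \Delta_*,\ d\sqrt{\frac k{T'}}\Big\}.$$
We have $8m\le d$ and $\Delta\le1/2$. It remains to check that $\Delta\le W/(8m)$ and $\Delta\le\frac m2\sqrt{k/T'}$.

- If $m_*<1$, then $m=1$ and $k/T'>W^2\ge1$, so both conditions hold.
- Otherwise $\frac12\min\{m_*,d/8\}\le m\le m_*$. Then $W/(8m)\ge\Delta_*/8$, and $\frac m2\sqrt{k/T'}\ge\min\{\Delta_*/4,\ d\sqrt{k/T'}/32\}$.

Lemma B.1 gives regret at least $\Delta T/16$. Substituting $1/T'\ge N/T\ge\min\{1,(1+P)/(3T)\}$ proves the theorem. $\square$

*Proof of Claim 4.3.* Take $m=N=1$, $\Delta=\frac18\min\{1,(kW/T)^{1/3}\}$ and $q=\lfloor W/\Delta\rfloor$. Then $8\le q\le d$, $\Delta\le W/q$ and $q\ge W/(2\Delta)$. Also,
$$\Delta^2T\le\frac{kW}{512\,\Delta}\le\frac{kq}{32}.$$
Lemma B.1 applies and gives the stated bound. $\square$
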